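# One Inactive Inequality Can Make Convergence of the Constrained Least Absolute Deviation Neural Network Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Peterson proved that their constrained least absolute deviation neural network (CLADNN) converges to an exact solution under equality constraints. They asserted the same for its extension to inequalities $G^Tx\le h$. We ask what this extension does when the inequalities are never violated. If $GG^T$ is a positive multiple of the identity, the estimate converges on every feasible trajectory, but its limit solves a problem with a hidden ridge penalty. If $GG^T$ is not a multiple of the identity, suitable data make the network with $N$ unknowns satisfy any prescribed autonomous scalar differential equation of order $N-1$, with arbitrarily small defect, on a bounded set. For $N\ge3$, this identifies exactly the constraint matrices for which the estimate converges on all feasible trajectories for all data. Finally, we construct one rational problem with a single inequality for which convergence from a given rational initial state is undecidable. Along the trajectories used, the inequality is never active. The network reaches an exact solution if an encoded computation halts, and diverges otherwise.

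**Index Terms:** Inactive constraints; least absolute deviation (LAD); neural network (NN); tight frame; undecidability.

## I. Introduction

LAD estimation is valued for its resistance to outliers. Prior knowledge about the parameters leads to the problem

$$\text{Minimize }\|Ax-b\|_1\quad\text{subject to }G^Tx\le h,\tag{1}$$

where $A\in\mathbf R^{M\times N}$. Extending an NN for the unconstrained problem [2], Wang and Peterson [1] built an NN for equality constraints and proved its global convergence. They adapted it to (1) by rectifying the constraint residual. The resulting network [1, (28b)] is

$$\dot x=G(z-E_1)-A^Tp,\qquad \dot y=p-y-Aw,\qquad \dot z=G^Tw-E_1,\tag{2}$$

$$p=P(y+Ax-b),\qquad w=A^Ty-Gz,\qquad E_1=\max\{0,G^Tx-h\},$$

where $P$ clips each entry to $[-1,1]$. Convergence of (2) to a solution is stated in [1] without proof. Other networks for constrained LAD problems have convergence proofs [5], but we know of no analysis of (2) itself.

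A user will often add a loose safety bound that the estimate never approaches. Such a bound does not change the optimal value. *What can it do to the network?* We give three answers.

1. If $GG^T=\gamma I$ with $\gamma>0$, that is, the constraint normals form a tight frame, it adds a ridge penalty (Theorem 1).
2. For every other nonzero $G$, it lets suitable data reproduce any scalar equation of order $N-1$, approximately and on a bounded set (Theorem 2).
3. In a sufficiently large fixed dimension, one such bound can make convergence undecidable (Theorem 3). One is the minimum, since the network without inequalities always converges [1, Th. 1].

The closest antecedent of Theorem 2 is due to Fiedler and Poláčik [6]. They showed that a rank-one nonlocal term produces complicated dynamics in an otherwise convergent reaction–diffusion equation.

Undecidability is known for discrete-time saturated networks [7], [9], piecewise-constant flows [8], and learning in games [10]. Baeumer and Kresin [11] recently proved it for global attractivity of ReLU flows, with free weights and with the dimension as part of the input. Theorem 3 concerns individual trajectories of one fixed network, all of whose weights are dictated by a convex problem. At large scale, only one scalar feedback separates this network from a convex subgradient flow, and the entire computation must be steered through that feedback.

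Several of our devices are borrowed. Growth of scale is used to defeat errors in [11]. We also use the controller form of a linear system [12] and the storage of a machine state in a delay line [13].

Section II collects preliminaries, Section III proves the theorems, Section IV gives examples, and Section V concludes.

## II. Preliminary Definitions and Lemmas

We write $|\cdot|$ for the Euclidean norm and $e_j$ for the $j$th unit vector. System (2) is globally Lipschitz, so its trajectories exist for all time.

**Definition 1 (Feasible Trajectory).** A trajectory is feasible if $G^Tx(t)\le h$ for all $t\ge0$. It is strictly feasible if all these inequalities are strict.

**Definition 2 (Admissible Pair).** Write $\xi=(s,\omega)\in\mathbf R\times\mathbf R^{N-2}$. A pair $(n,v)$ of vectors in this space is admissible if their $\omega$-parts satisfy $v^\omega=-\mu n^\omega$ for some $\mu>0$. Their $s$-parts are unrestricted.

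**Definition 3 (Step System).** A *signal* $\sigma(u)$ is any measurable function of time with values in $[0,1]$ that equals $0$ when $u\le-1$ and $1$ when $u\ge1$. Repeated occurrences of an expression denote the same signal. A step system is

$$\dot\xi=v_0+\sum_i v_i\,\sigma(n_i^T\xi-\beta_i),\tag{3}$$

with finitely many terms, rational coefficients and admissible pairs $(n_i,v_i)$. Assertions about its solutions are meant for every choice of signals.

**Definition 4 (Controller Coordinates [12]).** For a polynomial $f=\sum f_l\lambda^l$ and a vector $u$, put $f[u]=\sum f_lu_{l+1}$. For distinct $\lambda_1,\dots,\lambda_d$, put $\pi=\prod_j(\lambda-\lambda_j)$ and $\pi_j=\pi/(\lambda-\lambda_j)$. The $\pi_j$ form a basis of the polynomials of degree below $d$, and

$$\lambda\pi_j=\lambda_j\pi_j+\pi.\tag{4}$$

**Lemma 1 (Staircases; cf. [15]).** Let $c$ be a continuous real function on a compact subset of $\mathbf R^{N-1}$, and let $\varepsilon>0$. There are finitely many $c_i,n_i,\beta_i$ and a tolerance $\tau_0>0$ with the following property. If $p_i\in[-1,1]$, and $p_i=\operatorname{sign}(n_i^T\xi-\beta_i)$ whenever $|n_i^T\xi-\beta_i|>\tau_0$, then $|c(\xi)-\sum c_ip_i|\le\varepsilon$. If $c(\xi)=n^T\xi$ with $n\ne0$, one can take all $n_i=n$ and $c_i>0$.

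*Proof:* By the Stone–Weierstrass theorem, $c$ is close to a linear combination of functions $e^{n^T\xi}$. Approximate each term by a staircase in $n^T\xi$ with small steps at distinct thresholds. A step outside the range supplies a constant of either sign. For small $\tau_0$, at most one small step in each staircase is undetermined. An increasing function needs only positive steps. ∎

**Lemma 2 (Minsky [14, Ch. 14]).** There are $k$ and vectors $\Delta_J\in\{-1,0,1\}^k$, indexed by $J\subseteq\{1,\dots,k\}$ and nonnegative on $J$, with the following property. For the map

$$c\mapsto c+\Delta_{\{j:\,c_j=0\}},$$

it is undecidable whether the orbit of a given $c\in\mathbf N^k$ ever has $c_1>0$. When it does, we say that $c$ *halts*.

*Proof:* Take a universal counter machine. Add one counter per instruction, equal to $1$ when that instruction is current and $0$ otherwise. Let $c_1$ belong to the halt instruction. ∎

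## III. Theory of the CLADNN With Inactive Inequalities

### A. Constraint Normals That Form a Tight Frame

Put $\Gamma=GG^T$ and $K=I+A^TA+\Gamma$.

**Theorem 1.** Let $\Gamma=\gamma I$ with $\gamma>0$. On every feasible trajectory, $x(t)$ converges to the unique minimizer of

$$\|Ax-b\|_1+\frac\gamma2(x-\bar x)^TK^{-1}(x-\bar x),\tag{5}$$

where $\bar x=x(0)+w(0)+KGz(0)/\gamma$. The trajectory from any given initial state is feasible if the entries of $h$ are large enough.

All three theorems rest on the following conservation law, which holds for every $G$.

**Proposition 1.** While $G^Tx\le h$, the vector $z+G^TK^{-1}(x+w)$ is constant.

*Proof:* With $E_1=0$, system (2) gives

$$\dot x=-w+A^T(y-p),\qquad \dot w=-(K-I)w-A^T(y-p).\tag{6}$$

Hence $\dot x+\dot w=-Kw$, while $\dot z=G^Tw$. ∎

*Proof of Theorem 1:* Proposition 1 gives $Gz=-\gamma K^{-1}(x+w-\bar x)$. Let $x^*$ minimize (5). Choose a subgradient $y^*$ of $\|\cdot\|_1$ at $Ax^*-b$ with $A^Ty^*=-\gamma K^{-1}(x^*-\bar x)$. Put $X=x-x^*$, $Y=y-y^*$, $r=y-p$, and

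$$Z=Gz-A^Ty^*=A^TY-w=-\gamma K^{-1}(X+w).$$

The vectors $r+Ax-b$ and $Ax^*-b$ are outward normals to the cube at $p$ and $y^*$. Therefore $(r+AX)^T(Y-r)\ge0$. Since $\dot Y=-r-Aw$ and $\dot Z=\gamma w$, the function $V=(|X|^2+|Y|^2)/2+|Z|^2/\gamma$ satisfies

$$\begin{aligned}\dot V&\le X^TZ-|r|^2-|w|^2-w^TZ+2w^TZ\\&=-|r|^2-|w|^2-\gamma(X+w)^TK^{-1}(X+w).\end{aligned}$$

Thus $w$ and $X+w$ are square integrable and have bounded derivatives, so both tend to zero. The bound $V\le V(0)$ holds until the first violation and does not involve $h$. This proves the last assertion. ∎

### B. All Other Constraint Matrices

**Theorem 2.** Suppose that $\Gamma$ is not a multiple of $I$. Let $F:\mathbf R^{N-1}\to\mathbf R$ be continuous, and let $R,\varepsilon>0$. There are $A,b,h_0$, a number $\rho>0$ and a linear map $C$ with the following property. For every $h\ge h_0$ and $|\theta_0|<R$, there is an initial state $(x_0,0,0)$ with $Cx_0=\theta_0$ for which $\theta(\tau)=Cx(\rho\tau)$ satisfies

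$$\Big|\frac{d\theta}{d\tau}-\big(\theta_2,\dots,\theta_{N-1},F(\theta)\big)\Big|\le\varepsilon,\qquad G^Tx<h,\tag{7}$$

for as long as $|\theta|\le R$.

*Proof:* *Step 1: Admissible approximation.* Apply Definition 4 with $\lambda_j=-j$, $1\le j\le N-2$. In the coordinates $s=\pi[\theta]$, $\omega_j=\pi_j[\theta]$, the target equation becomes

$$\dot s=c(\xi),\qquad\dot\omega_j=s-j\omega_j,$$

with $c$ continuous. Apply Lemma 1 to each component. The steps for $\omega_j$ have positive heights and normal form $s-j\omega_j$, so they give admissible pairs. To each step for $s$, add the $\omega$-velocity $-\mu n_i^\omega$ with $\mu$ tiny.

We obtain admissible pairs $(n_i,v_i)$, with multipliers $\mu_i$, such that $\sum v_ip_i$ is as close to the target field as we wish, in the sense of Lemma 1.

*Step 2: Data.* Choose a unit vector $u$ that is not an eigenvector of $\Gamma$. Then $\kappa=u^T\Gamma u>0$. The map $\Pi=I-\Gamma uu^T/\kappa$ projects onto $u^\perp$ along $\Gamma u$, and $\Pi u\ne0$.

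Identify $\xi$-space isometrically with $u^\perp$, with the $s$-axis along $\Pi u$. By admissibility, there are scalars $t_i$ such that $a_i=\mu_in_i+t_iu$ satisfies $\Pi a_i=-v_i$. Let $A_1$ have rows $a_i^T$, with observations $\rho\mu_i\beta_i$.

For large $T$, put $S=Tuu^T+I/T$. For $\rho$ much larger, choose a square matrix $A_0$ with

$$2A_0^TA_0=\rho S^{-1}-I-A_1^TA_1-\Gamma.$$

Append two copies of $A_0$ to $A_1$, with observations $B$ on the first copy and $-B$ on the second. Then $K^{-1}=S/\rho$.

*Step 3: Estimates.* Put $X(\tau)=x(\rho\tau)/\rho$ and $\xi=\Pi X$. Together with Step 1, this defines $C$. Start at the point $X_0\in u^\perp$ corresponding to $\theta_0$.

Consider the times up to which $|\theta|\le R$ and $|u^TX|\le1$. There $X$ is bounded independently of $T$ and $\rho$, so a large $h_0$ ensures $G^Tx<h$. Moreover,

$$\frac d{dt}(|y|^2+|z|^2)=2y^Tp-2|y|^2-2|w|^2\le M-|y|^2-|w|^2.$$

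The vector $z$ stays in the range of $G^T$, and $Gz=A^Ty-w$. Hence $|y|^2+|z|^2\le O_T(\rho)(|y|^2+|w|^2)$, which gives $|y|=O_T(\sqrt\rho)$.

In the second equation of (6), the forcing is therefore $O_T(\rho)$. The least eigenvalue of $K-I$ has order $\rho$, so $w=O_T(1)$. None of these bounds involves $B$. For large $B$, the two copies of $A_0$ thus have limiter outputs $-1$ and $+1$, which cancel in $A^Tp$.

Take $\rho$ sufficiently large in terms of $T$. Proposition 1 gives

$$\frac{dX}{d\tau}=-\Gamma S\Big(X-X_0+\frac w\rho\Big)-\sum a_ip_i=-T(u^TX)\Gamma u-\sum a_ip_i+O(1/T).$$

Multiplying by $u^T$ shows that $u^TX=O(1/T)$, so the condition $|u^TX|\le1$ persists. Multiplying by $\Pi$ gives $d\xi/d\tau=\sum v_ip_i+O(1/T)$.

The input of the $i$th limiter is $\rho[\mu_i(n_i^T\xi-\beta_i)+O(1/T)]$. For large $T$, the $p_i$ satisfy the hypothesis of Lemma 1, and (7) follows. ∎

**Corollary.** Let $N\ge3$ and $G\ne0$. Then $x(t)$ converges on every feasible trajectory, for all $A,b,h$, if and only if $GG^T$ is a multiple of $I$.

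*Proof:* Sufficiency is Theorem 1. For necessity, choose $F$ so that $a=(d/d\tau+1)^{N-3}\theta_1$ obeys $\ddot a=-a+(1-a^2-\dot a^2)\dot a$. The unit circle is an attracting cycle of this equation, and the remaining coordinates form a stable linear filter. The target field thus has an asymptotically stable periodic orbit.

Take a small neighborhood of the orbit on which the field is bounded away from zero. There are $\delta,T>0$ such that exact solutions starting within $\delta$ of the orbit stay well inside this neighborhood and are within $\delta/2$ at time $T$. Apply Gronwall's inequality on successive intervals of length $T$. For small $\varepsilon$, a solution of (7) starting on the orbit stays in the neighborhood forever. It cannot converge, because the field there has norm greater than $2\varepsilon$. ∎

### C. A Single Inequality

**Theorem 3.** There are a fixed problem (1), with rational data and the single constraint $-x_N\le h$, and a computable map $c\mapsto x_c\in\mathbf Q^N$ such that the trajectory from $(x_c,0,0)$ has the following properties.

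1. It is strictly feasible.
2. If $c$ halts, it converges, and $x(t)$ tends to a strictly feasible minimizer of $\|Ax-b\|_1$.
3. If $c$ does not halt, then $|x(t)|\to\infty$.

Hence, for this problem, both convergence and convergence to a solution from a given rational initial state are undecidable.

The proof uses four propositions. The first realizes step systems inside (2). The next two analyze an oscillator that stores numbers in its memory of past turning points. The last supplies its program.

**Proposition 2.** Suppose that (3) has a forward invariant set $\mathcal D$ on which $\|\omega\|_\infty\le C(s+C)$ for some $C>0$. Fix a zero–one vector $\bar\sigma$ and a bounded set $\mathcal B$. There are a rational problem with the single constraint $-x_N\le h$ and a rational $\rho>0$ with the following properties.

For each $\xi_0=(s_0,\omega_0)\in\mathcal D$, the trajectory from $x=\rho(\xi_0,s_0)$, $y=0$, $z=0$ satisfies $-x_N\le h-1$, and

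$$\xi(\tau)=(x_1,\dots,x_{N-1})(\rho\tau)/\rho$$

solves (3). If $\xi$ eventually stays in $\mathcal B$ and its signals have $\sigma-\bar\sigma$ integrable, then the trajectory converges and $x(t)$ tends to a minimizer of $\|Ax-b\|_1$.

*Proof:* Here $G=-e_N$. Write the rows of $A$ as $(a,\gamma)\in\mathbf R^{N-1}\times\mathbf R$, and let $a^s$ be the first entry of $a$.

For the $i$th signal, take $a_i=-v_i/2$ and choose $\gamma_i$ so that $a_i+\gamma_ie_1=\mu_in_i/2$. Admissibility makes this possible. Append the three rows

$$\Big(-v_0-\tfrac12\sum v_i,\ \gamma\Big),\qquad(a,\ \gamma+1+2a^s),\qquad(-a,\ \gamma).\tag{8}$$

The last two contribute exactly $a$ to the sum of $(\gamma'-a'^s)a'$ over all rows $(a',\gamma')$. Choose $\gamma$ for the first row, then $a$, then $\gamma$ for the last two rows, so that:

- this sum equals $e_1$;
- for each row $(a',\gamma')$ in (8), the function $(a'+\gamma'e_1)^T\xi$ is bounded below on $\mathcal D$.

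The second requirement holds when both values of $\gamma$ are large.

Put $\bar p=2\bar\sigma-1$ on the signal rows and $\bar p=1$ on (8). If the last entry $t$ of $A^T\bar p$ is nonzero, append the row $(0,|t|)$. It represents a signal $\sigma(s-\beta)$ with zero velocity. Choose $\beta$ so that its limiter output on $\mathcal B$ is $\bar p=-\operatorname{sign}t$. The last entry of $A^T\bar p$ is now zero, and the sum above is unchanged.

The condition on that sum says that $K(e_N-e_1)=\kappa e_N$ for some $\kappa\neq0$. While the constraint holds, Proposition 1 therefore gives

$$x_N-x_1=\kappa z-w_N+w_1.\tag{9}$$

During this time $(y,z)$ obeys a linear system with input $(p,0)$. Its matrix is symmetric, with negative definite quadratic form $-|y|^2-|A^Ty-Gz|^2$. Thus $y,z,w$ and $x_N-x_1$ are bounded in terms of $A$ alone.

Put $b_i=\rho\mu_i\beta_i/2$. The input of the $i$th limiter is

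$$\rho\mu_i(n_i^T\xi-\beta_i)/2+O(1).$$

For large $\rho$, $(1+p_i)/2$ is consequently a signal. Give the rows (8) observations so negative that their inputs exceed $2$ on $\mathcal D$. Take $h$ so large that $-x_N\le h-1$ there; this is possible because $s\ge-C$.

As long as these rows are saturated and the constraint holds, the first $N-1$ equations of (2) are exactly (3). Since $\mathcal D$ is invariant, both conditions keep their margins and hold forever.

Under the final hypothesis, boundedness of $\xi$ forces $v_0+\sum v_i\bar\sigma_i=0$. Thus $\xi$ converges and $A^T\bar p=0$. The pair $(y-\bar p,z)$ obeys the same stable linear system with the integrable input $(p-\bar p,0)$, so it tends to zero. By (9), $x$ has a limit $x^*$. Then $p$ converges too, necessarily to $\bar p$, and $\bar p=P(\bar p+Ax^*-b)$. Together with $A^T\bar p=0$, this proves that $x^*$ is optimal. ∎

We next define the oscillator, with $\omega=(\eta,g,f_1,\dots,f_d)$. The variable $\eta$ sweeps up and down at unit speed, and the bounded difference $q=s-\eta$ remembers the direction. Each $f_j$ chases $s$ at its own speed. The variable $g$ lags behind on the descent and keeps the upper turning tests switched off until it is caught again.

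Fix distinct rationals $r_j\in(0,1/100)$ and rational linear forms $\ell_1,\dots,\ell_I$ on $\mathbf R^d$. Define the speeds $\alpha_j$, the *marks* $m_j$ and the *tests* $\varphi_i$ by

$$\alpha_j=\frac{1-r_j}{1+r_j},\qquad m_j=\frac{f_j-\alpha_j\eta}{1-\alpha_j},$$

$$\varphi_0=\tfrac35g-\eta-100,\qquad \varphi_i=\eta-\ell_i(m)-\Lambda(g-\eta)\quad(1\le i\le I).$$

We use the abbreviations

$$\psi(u)=\sigma(u-2)-\sigma(-u-2),\qquad D=2\sigma(q)-1,\qquad\chi=\sigma(-q-30),$$

$$\lambda=D-W\sigma(q-L)+W\sigma(-q-20),\qquad \zeta=-\delta\sum_{i=0}^I\sigma(\varphi_i)\nabla_\omega\varphi_i,$$

$$\Theta=2\sigma(\varphi_0)-2\sum_{1\le i<I}\sigma(\varphi_i)-2W\sigma(\varphi_I).$$

The system is

$$\begin{aligned}
\dot q&=\lambda+\Theta-(5W-1)\chi+4W[1-\psi(q+40)],\\
\dot\eta&=D-\delta\lambda-\delta\chi-\delta[1-\psi(q+40)]+\kappa[1-\psi(\eta+50)]+\zeta_\eta,\\
\dot g&=B\sigma(s-g)-\tfrac13\psi(g)-B\sigma(g-2s-200)+\zeta_g,\\
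\dot f_j&=2\alpha_j\sigma(s-f_j)-\alpha_j\psi(f_j)-B\sigma(f_j-2s-200)+\zeta_j.
\end{aligned}\tag{10}$$

The constants are chosen in the following order.

- Put $W=2I+4$, $V=20W$ and $B=3V$.
- Let $C_0$ bound the absolute coefficient sum of each form $\eta-\ell_i(m)$ in the variables $(\eta,f)$. Put $\Lambda=4C_0+2$.
- Take a small rational $\delta>0$, and put $\kappa=1+\delta(W+1)$. Then $|\dot q|,|\dot s|\le V$, and all $|\dot\varphi_i|$ have a bound $V_1$ independent of $L$.
- Take an integer $L$ with $(L-2)/(2V)\ge4\Lambda+2+32V_1$.

In the coordinates $(s,\omega)$, each signal moves $\omega$ against the $\omega$-gradient of its argument. Hence (10) is a step system. Below, constants in $O(\delta)$ are independent of $L$. Constants in $O(1)$ may depend on the system, but not on the solution.

**Proposition 3.** The set

$$\mathcal D=\{-43\le q\le L+1,\ \ \eta\ge-53,\ \ -3\le g,f_j\le2s+201,\ \ g\ge s-1\}$$

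is forward invariant and satisfies the hypothesis of Proposition 2. There are fixed $\bar\sigma$ and $\mathcal B$ such that every solution in $\mathcal D$ that reaches $q\le-31$ eventually stays in $\mathcal B$ and has $\sigma-\bar\sigma$ integrable.

*Proof:* We have $-3W\le\Theta\le2$. For $q\le-31$, (10) gives

$$\dot q=\Theta-4W\psi(q+40),\qquad\dot\eta=\delta\psi(q+40)-\kappa\psi(\eta+50)+\zeta_\eta.\tag{11}$$

On $\mathcal D$ we have $s\ge-96$. On and just beyond each face, the velocity points inward:

| Region | Derivative of that variable |
|---|---|
| $q\ge L+1$ | at most $3-W$ |
| $q\le-43$ | at least $W$ |
| $\eta\le-53$ | at least $1-O(\delta)$ |
| $g$ or $f_j\le-3$ | at least $1/3-O(\delta)$ |
| $g$ or $f_j\ge2s+201$ | at most $4-B<-2V$ |
| $g\le s-1$ | at least $B-1>V$ |

This proves invariance. The bound on $\|\omega\|_\infty$ is immediate from the definition of $\mathcal D$.

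By (11), the condition $q\le-31$ persists, and $\eta$ enters and stays in $[-53,-47]$. Then $s\le-78$, so $\sigma(s-g)=\sigma(s-f_j)=0$. Consequently $g$ and all $f_j$ enter and stay in $[-3,3]$.

From then on, $\varphi_0<-1$ and $\varphi_i\le53C_0-44\Lambda<-1$ for $i\ge1$. Thus $\Theta=0$ and $\zeta=0$, and every signal outside the terms $\psi$ has a fixed value $0$ or $1$.

Each of $u=q+40,\ g,\ f_j$ now obeys $\dot u=-c\psi(u)$ with $c>0$. Since $\psi(u)$ has the sign of $u$ or vanishes, $d|u|/dt=-c|\psi(u)|$. So $\psi(u)$ is integrable. The same follows for $u=\eta+50$, whose equation has an additional integrable term. At most one of the two signals in $\psi(u)$ is nonzero at any time, so both are integrable. ∎

Call a state in $\mathcal D$ *ready* if

$$|q-L|\le1,\qquad|g-\eta-L|\le2,\qquad \eta/2\le m_j\le4\eta/5.$$

For such a state, put

$$H=\min_i\ell_i(m),\qquad m_j^+=r_j^2m_j+a_jH,\qquad a_j=(1-r_j)(\tfrac12+r_j).\tag{12}$$

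**Proposition 4.** There is a constant $\eta_0$ such that the following holds from every ready state with $\eta\ge\eta_0$ and $H\ge2\eta$.

(a) Suppose that $\ell_I(m)\ge H+\eta_0$ and $\min_i\ell_i(m^+)\ge H$. Then the solution reaches a ready state with $\eta=3H/4+O(1)$ and marks $m^++O(1)$. Meanwhile $\eta$ falls at most $O(1)$ below its initial value.

(b) Suppose that $\ell_i(m)\ge H+\eta_0$ for all $i<I$. Then the solution reaches $q\le-31$.

*Proof:* We argue up to the first failure of $\eta,g,f_j\ge3$ or $g,f_j\le2s$. The estimates below exclude such a failure when $\eta_0$ is large.

Under these conditions, $\psi(\eta+50)=\psi(g)=\psi(f_j)=1$, and the signals containing $2s$ vanish. If also $q\ge-29$ and all test signals vanish, then exactly

$$\dot q=\lambda,\qquad\frac d{dt}(\eta+\delta q)=D.\tag{13}$$

*Rise.* Until a test reaches $-1$, $q$ stays in $[L-1,L+1]$, and hence $g-\eta\ge L-2$. The bound $g-\eta\le L+2$ persists as long as $D=1$, since beyond it $\sigma(s-g)=0$.

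We have $\dot f_j=\alpha_j$, so by (13) the marks change by $O(1)$. The test $\varphi_0$ is far below $-1$. Thus $\varphi=\max_{i\ge1}\varphi_i$ first reaches $-1$ at a time $t_0$ when $\eta=H+O(1)$.

*Upper turn.* While $q\ge1$, we have $\dot\eta=1+O(\delta)$ and $\dot f_j=\alpha_j+O(\delta)$. Each form $\eta-\ell_i(m)$ therefore increases at rate at least $1/2$. Hence

$$\varphi(t)\ge(t-t_0)/2-4\Lambda-1.$$

Whenever $\varphi\ge1$ and $q\ge-19$, we have $\dot q\le-1$. So $q$ first reaches $1$ at a time $t_1=t_0+O(1)$. On the other hand, $t_1-t_0\ge(L-2)/V$. By the choice of $L$, $\varphi\ge1$ throughout $[t_1,t_1+32]$.

In case (b), $\varphi=\varphi_I$ during this turn. Then $\dot q\le1-W$ for $q\ge-31$, which proves (b).

In case (a), $\sigma(\varphi_I)=0$ during the turn. The variable $q$ enters $[-21,-19]$ and stays there while $\sigma(\varphi_0)=0$. Indeed, $\dot q\le-1$ just above this interval, and $\dot q\ge W-1-2I>0$ just below it.

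Now $\dot g-\dot\eta\ge1/2$, so $\dot\varphi_i\le2C_0-\Lambda/2=-1$ for $i\ge1$. These test signals vanish after time $O(1)$ and remain zero during the descent.

*Descent.* By (13), $\eta+\delta q$ falls at unit speed. Its differences from $g$ and from the $f_j$ are monotone, with slopes bounded away from zero. Since $q$ is bounded, each of $\sigma(s-g)$ and $\sigma(s-f_j)$ completes its switch within time $O(1)$.

Up to errors $O(1)$, at time $t$ after the turn we thus have $s=\eta=H-t$ and $g=H-t/3$. The variable $f_j$ starts at $\alpha_jH+(1-\alpha_j)m_j$. It rises until it meets $s$ at height

$$H-r_j(H-m_j),$$

and then falls at speed $\alpha_j$. The test $\varphi_0$ reaches $-1$ when $\eta=H/2+O(1)$ and $g=5H/6+O(1)$. All other tests are then at most $-H/2+O(1)$.

*Lower turn.* While $q\le-1$, we have $\dot\varphi_0\ge1/2$. Whenever $\varphi_0\ge1$ and $q\le L-1$, we have $\dot q\ge1$. So $q$ reaches $-1$ within time $O(1)$.

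This takes at least $18$ time units, since $\dot q\le1$ on $[-19,-1]$. Hence $\varphi_0\ge8$ at that moment. As $|\dot\varphi_0|\le2$, $q$ reaches $1$ within two more units. It then rises into $[L-1,L+1]$, while $\dot\varphi_0\le-1$. The whole turn takes time $O(1)$.

*Ascent.* The argument used for the descent applies again. Up to errors $O(1)$, we have $\eta=H/2+t$ and $g=5H/6-t/3$, and these meet at height $3H/4$. Before that, $s$ meets $f_j$ at height

$$H/2+r_j\big(H-r_j(H-m_j)-H/2\big)=m_j^+\in[0.5H,\,0.51H].$$

This height becomes the new mark.

Along this ideal ascent, each $\varphi_i$ with $i\ge1$ has slope at least $4\Lambda/3-2C_0>0$. Its final value is $3H/4-\ell_i(m^+)\le-H/4$, so no test interferes. The state is ready when $g-\eta$ first equals $L+2$.

Along the entire ideal path, $\eta,g,f_j$ are large and $g,f_j\le5s/3$. This justifies the conditions assumed at the start. ∎

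The program is a recurrence that appends to a window the maximum of finitely many linear forms. With $k$ as in Lemma 2, put $\nu=3k+2$. Encode the $n$th configuration $c$ by the block of length $2\nu$

$$(U,\ C_1,\dots,C_k,\ F_1,\dots,F_k,\ F_1',\dots,F_k',\ U,\ 0,\dots,0),$$

where

$$U=4^nU_0,\quad C_j=2^{-c_j}U,\quad F_j=(4C_j-3U)_+,\quad F'_j=(3U-4C_j)_+.$$

**Proposition 5.** There are rational linear forms $\Psi_1,\dots,\Psi_I$ on $\mathbf R^{2\nu}$ with the following property. Put $\Psi=\max_{i<I}\Psi_i$, and consider any recurrence

$$Y^+=(Y_2,\dots,Y_{2\nu},\Psi(Y))+O(1)\tag{14}$$

with a fixed error bound. Start with $\nu$ zeros followed by the first half of the block of $c$. Let $U_0$ be a sufficiently large constant multiple of $2^{\max c_j}$.

Then $\Psi_I\le\Psi-U_0/2$ at every step until the first half of a halting block has been written. If that happens, then $\Psi_I\ge\Psi+U_0/2$. Up to and including that step, $Y$ and $\max_i\Psi_i(Y)$ are $O(U_04^{t/(2\nu)})$ after $t$ steps.

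*Proof:* For each position $a$ of a block, name the entries of the window as if position $a$ were to be written next. Let $Z_a$ be the sum of the $\nu$ entries that would then be padding zeros. For $a\le\nu$, take the following forms, each minus $200Z_a$. Here $U$ denotes the most recent entry in position $1$.

| Position | Forms |
|---|---|
| first $U$ | $4U$ |
| $C_j$ | $4\cdot2^{-\Delta_{J,j}}C_j-200\big(\sum_{i\in J}F_i'+\sum_{i\notin J}F_i\big)$, for all $J$ |
| $F_j$ | $4C_j-3U$ |
| $F_j'$ | $3U-4C_j$ |
| second $U$ | $U$ |

These forms and the zero form are $\Psi_1,\dots,\Psi_{I-1}$. Put $\Psi_I=3U-4C_1-200Z_{\nu+1}$, with entries named for position $\nu+1$.

We maintain three assertions by induction:

- The entries $U,C_j$ are within 1% of their ideal values.
- Entries that are ideally zero are $O(1)$.
- The remaining entries $F_j,F'_j$ are at least $0.9$ times the ideal $U$ of their block.

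Each entry suffers at most $2\nu$ perturbations before leaving the window. Let $\bar U$ be the smaller ideal value of the two $U$-entries in the window. All entries lie in $[-O(1),13\bar U]$, so every form is at most $104\bar U+O(1)$ before its penalties are subtracted.

If $a$ is not the true next position, then $Z_a$ covers a nontrivial cyclic shift of the padding. It therefore includes one of the two $U$-entries. If the position is right but $J$ is wrong, the other penalty includes an entry of size at least $0.9\bar U$. In either case the form is below $-\bar U$.

For the right position and the right $J$, the penalties are $O(1)$. Each ideal zero is then written by the zero form, so its error is not inherited from earlier entries. For the other entries, one block gives

$$U^+=4U+O(1),\qquad C_j^+=4\cdot2^{-\Delta_{J,j}}C_j+O(1).$$

Their ideal values at least double in each block. The accumulated relative error is therefore $O(2^{\max c_j}/U_0)$, with $c$ the initial configuration. This is below 1%.

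It follows that $4C_j-3U$ is at least $0.93$ times the ideal $U$ when $c_j=0$, and at most $-0.95$ times it otherwise. This closes the induction and gives the growth bound. The assertions about $\Psi_I$ follow as well, because $\Psi\ge0$ always and $\Psi=0$ at position $\nu+1$. ∎

*Proof of Theorem 3:* Take $d=2\nu+1$ and apply Definition 4 with $\lambda_j=r_j^2$. Choose the $r_j$ so small that the nonleading coefficients of $\pi$, and of each $\pi_j$, have absolute sum below $1/100$.

Introduce coordinates $u\in\mathbf R^d$ for the marks, and a window $Y$, by

$$m_j=a_j\pi_j[u],\qquad Y_l=3u_l-u_{l+1}\quad(1\le l<d).$$

Define

$$\ell_i(m)=\pi\big[(u_1,\dots,u_d,\ 3u_d-\Psi_i(Y))\big].$$

Since $\pi$ is monic, $\ell_i-\ell_{i'}=\Psi_{i'}-\Psi_i$. By (4) and (12), $m^+$ has coordinates

$$\big(u_2,\dots,u_d,\ 3u_d-\max_i\Psi_i(Y)\big).$$

Each application of Proposition 4(a) thus performs one step of (14), with an error bound that depends only on the system.

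Given $c$, take the initial window of Proposition 5, with $U_0\ge2\eta_0$. Let $u_1$ be a large constant multiple of $U_0$. These choices determine $u$ and $m$. Put

$$\eta=3u_d/4,\qquad s=g=\eta+L,\qquad f_j=\alpha_j\eta+(1-\alpha_j)m_j.$$

The growth bound in Proposition 5 gives, by induction, $2.9u_l\le u_{l+1}\le3.1u_l$ at every step. Consequently,

$$0.49u_d\le m_j\le0.52u_d,\qquad 2.8u_d\le H\le3.2u_d,\qquad\eta\le0.8u_d,\qquad\min_i\ell_i(m^+)\ge2H.$$

So the initial state is ready, and the size hypotheses of Proposition 4 hold at every step. Proposition 5 supplies its remaining hypotheses: those of (a) before halting, and those of (b) at halting.

If $c$ does not halt, (a) applies forever and $\eta\to\infty$. If $c$ halts, (b) eventually applies, followed by Proposition 3.

Finally, apply Proposition 2 with the $\mathcal D,\bar\sigma,\mathcal B$ of Proposition 3. The resulting LAD problem does not depend on $c$. The initial vector $x_c=\rho(\xi_0,s_0)$ is rational and computable from $c$, and assertions 1–3 follow. Lemma 2 then gives undecidability. ∎

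## IV. Worked Examples

These examples follow from the theorems and use no simulation.

### A. Example 1: A Median With a Loose Bound

Minimize $|x-10|+|x-20|+|x-30|$ subject to $x\le100$. The solution is $20$. Here $\gamma=1$ and $K=5$, so from the zero state (5) adds the penalty $x^2/10$. The penalized minimizer is $x^*=10$, with $y^*=(0,-1,-1)$.

In the proof of Theorem 1, $V(0)=55$. Hence $x(t)\le10+\sqrt{110}<21$, and the trajectory is strictly feasible. The network returns $10$, and it still does so if the bound $100$ is replaced by any larger number.

### B. Example 2: Box Constraints

Two-sided bounds on all unknowns give $G=[I,-I]$ and $GG^T=2I$. The estimate then converges on every feasible trajectory. If $N\ge3$ and just one of these $2N$ bounds is deleted, the Corollary provides data and bounds for which the estimate oscillates forever without touching a constraint.

## V. Conclusion

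Inequalities that are never active still affect the CLADNN, because their multipliers remain tied to the estimate through Proposition 1. For tight frames the effect is a ridge penalty. For other constraint matrices it can approximate arbitrary scalar dynamics of order $N-1$ on bounded sets. For one fixed problem with a single inequality, it makes convergence undecidable.

The equality-constrained theorem of [1] is unaffected, and (2) has a simple repair. Replacing $E_1$ by $\max\{z,G^Tx-h\}$ makes $(w,y-p,E_1)$ the projection residual of the optimality conditions. The network then becomes a standard projection network, whose convergence is known [3], [4].

We have not minimized the dimension in Theorem 3. The case $N=2$ of the Corollary, and the behavior of trajectories that violate the constraints, are left open.

## References

1. Wang Z, Peterson BS. Constrained least absolute deviation neural networks. *IEEE Trans Neural Netw* 2008;19(2):273–283.
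2. Wang ZS, Cheung JY, Xia YS, Chen J. Neural implementation of unconstrained minimum $L_1$-norm optimization—Least absolute deviation model and its application to time delay estimation. *IEEE Trans Circuits Syst II* 2000;47(11):1214–1226.
3. He B. A new method for a class of linear variational inequalities. *Math Program* 1994;66:137–144.
4. Xia YS, Wang J. A general methodology for designing globally convergent optimization neural networks. *IEEE Trans Neural Netw* 1998;9(6):1331–1343.
5. Hu X, Sun C, Zhang B. Design of recurrent neural networks for solving constrained least absolute deviation problems. *IEEE Trans Neural Netw* 2010;21(7):1073–1086.
6. Fiedler B, Poláčik P. Complicated dynamics of scalar reaction diffusion equations with a nonlocal term. *Proc Roy Soc Edinburgh A* 1990;115:167–192.
7. Siegelmann HT, Sontag ED. On the computational power of neural nets. *J Comput Syst Sci* 1995;50:132–150.
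8. Asarin E, Maler O, Pnueli A. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theor Comput Sci* 1995;138:35–65.
9. Blondel VD, Bournez O, Koiran P, Tsitsiklis JN. The stability of saturated linear dynamical systems is undecidable. *J Comput Syst Sci* 2001;62:442–462.
10. Andrade GP, Frongillo R, Piliouras G. No-regret learning in games is Turing complete. arXiv:2202.11871, 2022.
11. Baeumer B, Kresin C. Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766, 2026.
12. Brunovský P. A classification of linear controllable systems. *Kybernetika* 1970;6:173–188.
13. Siegelmann HT, Horne BG, Giles CL. Computational capabilities of recurrent NARX neural networks. *IEEE Trans Syst Man Cybern B* 1997;27(2):208–215.
14. Minsky ML. *Computation: Finite and Infinite Machines.* Prentice-Hall; 1967.
15. Cybenko G. Approximation by superpositions of a sigmoidal function. *Math Control Signals Syst* 1989;2:303–314.
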